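\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}

\title{Exact conditions and rates for the convergence of misspecified Kalman forecast errors in SUTSE models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the one-step-ahead forecast error of a Kalman filter that is run with wrong noise covariances, as in the fast same-step forecast for Seemingly Unrelated Time Series Equations (SUTSE) models. Yoshida and Hirose proved that its mean tends to zero and its covariance matrix converges, assuming nonsingular observation noise, observability, controllability and a bound on products of filter matrices. We replace these assumptions by two conditions that are together necessary and sufficient. The system matrices are arbitrary, the covariances may be singular, and the true noise may be any stationary process with a spectral density. Under the condition that characterizes a vanishing mean, the covariance matrix converges exactly when the ratio of the true to the assumed pseudo-spectral density is integrable. For white or ARMA noise we also find its asymptotic form: it either converges with an explicit $1/t$ term, or grows like an odd power of $t$ with an explicit nonzero coefficient. It follows that the fast method converges whenever it can be run from a positive definite initial covariance, even for periodic system matrices. Consistency and asymptotic normality of the sample covariance matrix are also obtained.
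\end{abstract}

\section{Introduction}
State-space models are a standard tool for forecasting multivariate time series, and their forecasts are computed by the Kalman filter \citep{kalman}. The noise covariances supplied to the filter are seldom the true ones, and sometimes they are changed on purpose. An example arises in the SUTSE model \citep{fh}, in which univariate state-space models are linked only through correlated noise. To avoid large matrix computations, \citet{yh} filter each series separately and then estimate the covariance matrix of the resulting forecast errors $v_t'$. With this matrix they forecast some components of an observation from other components of the same observation, which they call a same-step forecast.

This fast method is justified by their Theorem 4.1, which states that $E(v_t')\to0$ and that $V(v_t')$ converges. The theorem concerns Gaussian white noise and has four assumptions: the true and the assumed observation noise are nonsingular, the system is observable, it is controllable from both the true and the assumed state noise, and certain products of filter matrices are bounded. These assumptions exclude common models. A fixed slope or a fixed seasonal pattern is not controllable. Moreover, the maximum likelihood estimate of a variance can be zero with positive probability \citep{sh}, and then controllability or nonsingularity may be lost.

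Filters with wrong covariances have a long history in control theory. \citet{fitz} studied the divergence caused by neglected state noise. \citet{sb} gave sufficient conditions for convergence and for divergence of the actual error covariance, and \citet{wc} analyzed divergence of the constant-gain filter. \citet{ca} characterized exponential divergence and gave algebraic stability tests for time-invariant systems. Without controllability, the Riccati recursion may converge to a solution whose filter has eigenvalues on the unit circle \citep{dgg}. The closest recent work is that of \citet{rqm}. For nonsingular observation noise, they found a necessary and sufficient condition for the time-varying filter to forget its initial state error. They also showed by an example that a filter satisfying this condition can diverge under a vanishing disturbance, so the condition does not decide the behavior of $V(v_t')$.

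In this study, we determine exactly when the conclusion of Yoshida and Hirose holds. Of the filter we assume only that its recursion is defined. The true noise may be non-Gaussian and serially correlated, with long memory allowed. Theorem \ref{th:main} shows that $E(v_t')\to0$ for every initial mean if and only if a subspace condition (A) holds. This part is a version of the criterion of \citet{rqm} for forecast errors, extended to singular noise and supplied with the rate $O(1/t)$. Under (A), the theorem shows that $V(v_t')$ converges if and only if $\tr(f'^{-1}f)$ is integrable on the unit circle, where $f$ and $f'$ are the true and the assumed pseudo-spectral densities. For white or ARMA noise, let $2m$ be the largest order of a pole of this trace on the circle. Theorem \ref{th:rate} gives
\[
V(v_t')=V_{v'}+t^{-1}\{\Gamma_0+o(1)\}\quad(m=0),\qquad V(v_t')=t^{2m-1}\{\Gamma_m+o(1)\}\quad(m\ge1),
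\]
with explicit matrices, and $\Gamma_m\ne0$ for $m\geq 1$. To our knowledge, the integral criterion for the time-varying filter and these general expansions are new. In the fast method the trace is constant, so the criterion is always met.

The paper proceeds as follows. Section 2 describes the model and the fast method. Section 3 proves the necessary and sufficient conditions, and Section 4 derives the rates. Section 5 treats the sample covariance matrix. Examples are worked out in Section 6, and Section 7 concludes. The Appendix gives the proofs of the lemmas, a rank form of the conditions, and the extension to periodic system matrices.

\section{Forecasts with a misspecified Kalman filter}
\subsection{Model}
Let $Z$ and $T$ be real $d\times p$ and $p\times p$ matrices, and let
\begin{equation}\label{eq:model}
y_t=Z\alpha_t+\varepsilon_t,\qquad \alpha_{t+1}=T\alpha_t+\eta_t\qquad(t=1,2,\dots).
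\end{equation}
The initial state has mean $a_1$ and finite second moments, and it may be correlated with the noise. The noise $u_t:=(\varepsilon_t^\top,\eta_t^\top)^\top$, $t\in\mathbb Z$, is centered and weakly stationary with a spectral density $h$:
\[
E(u_{t+k}u_t^\top)=\int z^{-k}h(z)\,d\mu(z).
\]
Here $\mu$ is the uniform probability measure on the unit circle. We speak of \emph{white noise} when $h\equiv\Diag(\Sigma_\varepsilon,\Sigma_\eta)$.

Write $^*$ for the conjugate transpose. By the spectral representation, a matrix function $C$ with $\int\tr(ChC^*)d\mu<\infty$ defines a stationary process $C\{u\}_t$ with spectral density $ChC^*$. For a polynomial $C(z)=\sum_kC_kz^k$, this process is $\sum_kC_ku_{t-k}$.

\subsection{One-step-ahead forecast}
The forecaster uses a \emph{working model}. It is \eqref{eq:model} with independent $\alpha_1\sim N(a_1',P_1')$ and $u_t\sim N(0,\Sigma')$, where
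\[
P_1'\ge0,\qquad \Sigma'=\begin{pmatrix}\Sigma_\varepsilon'&\Sigma_{\eta\varepsilon}'^\top\\ \Sigma_{\eta\varepsilon}'&\Sigma_\eta'\end{pmatrix}\ge0
\]
are fixed. Its Kalman filter is
\begin{equation}\label{eq:kf}
\begin{aligned}
v_t'&=y_t-Za_t',& F_t'&=ZP_t'Z^\top+\Sigma_\varepsilon',\qquad G_t=(TP_t'Z^\top+\Sigma_{\eta\varepsilon}')F_t'^{-1},\\
a_{t+1}'&=Ta_t'+G_tv_t',\quad& P_{t+1}'&=TP_t'T^\top+\Sigma_\eta'-G_tF_t'G_t^\top .
\end{aligned}
\end{equation}
Throughout the paper \emph{every $F_t'$ is invertible}, which only says that \eqref{eq:kf} can be run. Unless stated otherwise, $E$ and $V$ refer to the true model. The true and the working pseudo-spectral densities of $y_t$ are
\[
f:=WhW^*,\qquad f':=W\Sigma'W^*,\qquad\text{where } W(z):=[\,I_d,\ zZ(I-zT)^{-1}\,].
\]

\subsection{Fast method}
In the SUTSE model, the noise is white, and $Z$ and $T$ are block diagonal with one block for each of the $d$ series. The fast method of \citet{yh} takes $P_1'$ block diagonal, sets $\Sigma_{\eta\varepsilon}'=0$, and obtains $\Sigma_\varepsilon'$ and $\Sigma_\eta'$ from $\Sigma_\varepsilon$ and $\Sigma_\eta$ by deleting all covariances between different series. Then \eqref{eq:kf} splits into $d$ univariate filters. For a fixed $n_0$, put
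\begin{equation}\label{eq:vhat}
\hat V_{v'}:=\frac1{n-n_0+1}\sum_{t=n_0}^nv_t'v_t'^\top .
\end{equation}
Once the first $j$ components of $y_{n+1}$ are known, the same-step forecast of component $k>j$ is
\[
[Za_{n+1}'](k)+\hat V_{v'}(k,1{:}j)\,\hat V_{v'}(1{:}j,1{:}j)^{-1}v_{n+1}'(1{:}j).
\]
This formula treats $v_t'$ as having mean zero and a constant covariance matrix. We now ask when that is correct in the limit.

\section{Convergence of $E(v_t')$ and $V(v_t')$}\label{sec:conv}
We write $\|\cdot\|$ for the Frobenius norm and $\ran$ for the column space. The constants $M>0$ and $0<r<1$ may change from line to line, but they do not depend on time indices or on $z$. No block structure is assumed unless we mention the fast method.

Let $\mathcal N'$ be the subspace of those $x\in\R^p$ for which \eqref{eq:model}, started at $\alpha_1=x$, gives $y_t=0$ for all $t$ under some deterministic square-summable sequence $u_t\in\ran\Sigma'$. We consider two conditions.

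\begin{condition}\leavevmode
\begin{itemize}
\item[(A)] $\ran P_1'+\mathcal N'=\R^p$.
\item[(B)] $\int\tr(f'^{-1}f)\,d\mu<\infty$.
\end{itemize}
\end{condition}

Condition (A) says that the working model can explain any error in the initial mean by its prior and by noise of finite energy. It holds whenever $P_1'>0$. Condition (B) compares the two models frequency by frequency. Appendix \ref{app:rank} turns both into rank conditions in the classical setting, and shows that both follow from the first three assumptions of \citet{yh}.

We may assume that $(Z,T)$ is observable. Indeed, let $\pi$ be a surjective linear map with kernel $\bigcap_k\ker ZT^k$, and write $Z=\tilde Z\pi$ and $\pi T=\tilde T\pi$. Then $\pi\alpha_t$ follows the observable model $(\tilde Z,\tilde T)$ with state noise $\pi\eta_t$, and $\pi a_t'$ and $\pi P_t'\pi^\top$ follow its filter. This replacement changes none of $v_t'$, $F_t'$, $f$, $f'$, (A) and (B). From now on the matrices are those of the reduced model.

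\begin{lemma}\label{lem:nondeg}
The matrix $f'(z)$ is invertible at all but finitely many points of the unit circle. Also, $\|F_t'^{-1}\|\le M$.
\end{lemma}

\begin{lemma}\label{lem:steady}
There is $P'\ge0$ such that $F':=ZP'Z^\top+\Sigma_\varepsilon'>0$,
\[
P'=TP'T^\top+\Sigma_\eta'-GF'G^\top\quad\text{with}\quad G:=(TP'Z^\top+\Sigma_{\eta\varepsilon}')F'^{-1},
\]
and all eigenvalues of $A:=T-GZ$ have modulus at most one. For any such $P'$, put
\[
B:=[-G,\ I_p],\qquad\Psi(z):=I-zZ(I-zA)^{-1}G,\qquad D(z):=[I_d,\ 0]+zZ(I-zA)^{-1}B .
\]
Then $\Psi W=D$, $\det\Psi(z)=\det(I-zT)/\det(I-zA)$, and $\Psi f'\Psi^*=F'$ on the unit circle. If $|z|\le2$ and $I-zA$ is invertible, then every matrix $\Xi$ with $d+p$ rows satisfies
\begin{equation}\label{eq:hautus}
\|(I-zA)^{-1}B\Xi\|\le M(\|D(z)\Xi\|+\|\Xi\|).
\end{equation}
\end{lemma}

Fix such a $P'$, which is known as a strong solution \citep{dgg}. Let $\Lambda$ be the set of eigenvalues of $A$ of modulus one, and define $g:=\Psi f\Psi^*=DhD^*$. By Lemma \ref{lem:steady},
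\begin{equation}\label{eq:trace}
\tr(f'^{-1}f)=\tr(F'^{-1}g),
\end{equation}
so (B) means that $g$ is integrable. Our main result is the following.

\begin{theorem}\label{th:main}\leavevmode
\begin{enumerate}
\item $E(v_t')\to0$ for every $a_1$ if and only if (A) holds. In that case $E(v_t')=O(1/t)$.
\item If (A) and (B) hold, then $v_t^\infty:=D\{u\}_t$ is well defined, $E\|v_t'-v_t^\infty\|^2\to0$, and
\[
V(v_t')\to V_{v'}:=\int g\,d\mu .
\]
\item If (A) holds and (B) fails, then $\tr V(v_t')\to\infty$.
\end{enumerate}
Hence ``$E(v_t')\to0$ and $V(v_t')$ converges'' holds for every $a_1$ if and only if (A) and (B) hold.
\end{theorem}

When $\Lambda\ne\emptyset$, the powers of $A$ do not decay, so the geometric bounds used by Yoshida and Hirose are not available. Instead we view $v_t'$ as a recursive residual \citep{bde} in a regression of the errors of the constant-gain filter on $ZA^{t-1}$. Separating the initial state in this way goes back to \citet{friedland} and \citet{dejong}. Define
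\[
x_t:=\alpha_t-a_t',\quad \Delta:=P_1'-P',\quad X_t:=ZA^{t-1},\quad O_t:=\sum_{s=1}^{t-1}X_s^\top F'^{-1}X_s,\quad J_t:=I+\Delta O_t .
\]
Since $(Z,A)$ is observable, $O_t>0$ for $t>p$. Four more lemmas are needed.

\begin{lemma}\label{lem:reg}
The matrix $J_t$ is invertible, $H_t:=J_t^{-1}\Delta$ is symmetric, and $F_t'=F'+X_tH_tX_t^\top$. Put
\[
N_t:=X_tJ_t^{-1},\qquad R_{t,0}:=I,\qquad R_{t,k}:=-X_tH_tX_{t-k}^\top F'^{-1}\quad(1\le k<t),
\]
and $R_t(z):=\sum_{k=0}^{t-1}R_{t,k}z^k$. Then
\begin{equation}\label{eq:Dt}
D_t(z):=R_t(z)D(z)-z^tN_t(I-zA)^{-1}B
\end{equation}
is a polynomial of degree less than $t$, and
\begin{equation}\label{eq:rep}
v_t'=N_tx_1+D_t\{u\}_t .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:Q}
The matrix $Q_t:=O_tJ_t^{-1}$ equals $\sum_{s<t}N_s^\top F_s'^{-1}N_s$. It is bounded in $t$ if and only if (A) holds.
\end{lemma}

Give $\C^d$ the inner product $\langle a,b\rangle=b^*F'^{-1}a$. For $\lambda\in\Lambda$ and $j\ge0$, let $\Pi_{\lambda,j}$ be the orthogonal projection onto
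\[
\mathcal E_{\lambda,j}:=Z\bigl(\ker(A-\lambda I)\cap\ran(A-\lambda I)^j\bigr).
\]
With the Legendre polynomials $\mathsf p_j$, normalized by $\mathsf p_j(1)=1$, define
\begin{equation}\label{eq:K}
\cK_\lambda(w):=\sum_{j=0}^{p-1}(2j+1)\,\mathsf p_j(1-2w)\,\Pi_{\lambda,j},\qquad
\cR_\lambda(x):=I-\int_0^1e^{ixw}\cK_\lambda(w)\,dw .
\end{equation}

\begin{lemma}\label{lem:O}
There is a matrix $\Omega$ such that, for $t>p$ and $1\le s\le t$,
\begin{gather*}
\|O_t^{-1}-\Omega\|\le M/t,\qquad \|X_sO_t^{-1}\|\le M(t^{-1}+r^s),\\
\Bigl\|X_tO_t^{-1}X_s^\top F'^{-1}-\frac1t\sum_{\lambda\in\Lambda}\lambda^{t-s}\cK_\lambda(1-s/t)\Bigr\|\le M(t^{-2}+t^{-1}r^s).
\end{gather*}
\end{lemma}

\begin{lemma}\label{lem:R}
Under (A), we have $\|N_t\|\le M/t$ and
\begin{equation}\label{eq:Rtk}
\Bigl\|R_{t,k}+\frac1t\sum_{\lambda\in\Lambda}\lambda^k\cK_\lambda(k/t)\Bigr\|\le M(t^{-2}+t^{-1}r^{t-k})\qquad(1\le k<t).
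\end{equation}
Consequently:
\begin{enumerate}
\item $\|R_{t,k}\|\le M/t$ for $k\ge1$, and $\|R_t(z)\|\le M$ for $|z|\le e^{1/t}$;
\item $R_t(z)\to I$ if $|z|=1$ and $\bar z\notin\Lambda$;
\item $R_t(\bar\lambda e^{ix/t})\to\cR_\lambda(x)$ for $\lambda\in\Lambda$ and $x\in\R$.
\end{enumerate}
\end{lemma}

All six lemmas are proved in Appendix \ref{app:lem}. We now deduce the theorem from them.

\begin{proof}[Proof of Theorem \ref{th:main}]
We begin with the mean. By \eqref{eq:rep}, $E(v_t')=N_t(a_1-a_1')$. Under (A) this is $O(1/t)$ by Lemma \ref{lem:R}.

If (A) fails, we show that $Q_t$ grows at least linearly, as \citet{rqm} do for their least-squares cost. For $t>p$, the matrix $Q_t$ is positive definite and $Q_t^{-1}=O_t^{-1}+\Delta$. By Lemma \ref{lem:O}, $Q_t^{-1}$ is within $M/t$ of $\Omega+\Delta$. This limit is singular, because $Q_t$ is unbounded by Lemma \ref{lem:Q}. Hence the smallest eigenvalue of $Q_t^{-1}$ is at most $M/t$, and $\|Q_t\|\ge t/M$. Lemmas \ref{lem:nondeg} and \ref{lem:Q} now give $\sum_{s<t}\|N_s\|^2\ge t/M$. So some column of $N_t$ does not tend to zero, which proves part 1.

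Next, assume (A) and (B). By \eqref{eq:trace}, $v_t^\infty$ is well defined. By \eqref{eq:hautus} with $\Xi=h(z)^{1/2}$, so is
\[
\zeta:=x_1-\bigl((I-zA)^{-1}B\bigr)\{u\}_0 .
\]
Multiplication by $z^t$ shifts time back by $t$. Therefore \eqref{eq:Dt} and \eqref{eq:rep} give
\begin{equation}\label{eq:coupling}
v_t'=v_t^\infty+\sum_{k=1}^{t-1}R_{t,k}v_{t-k}^\infty+N_t\zeta .
\end{equation}
The mean square of the middle term is $\int\tr\{(R_t-I)g(R_t-I)^*\}d\mu$. It tends to zero by Lemma \ref{lem:R} and dominated convergence. The mean square of the last term is $O(t^{-2})$. Since $V(v_t^\infty)=\int g\,d\mu$, part 2 follows.

Finally, assume that (A) holds and (B) fails. By \eqref{eq:Dt} and Lemma \ref{lem:R}, $D_t(z)\to D(z)$ at all but finitely many points of the circle. Fatou's lemma yields
\[
\liminf_{t\to\infty}\tr V(D_t\{u\}_t)=\liminf_{t\to\infty}\int\tr(D_thD_t^*)\,d\mu\ge\int\tr g\,d\mu=\infty .
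\]
The other term of \eqref{eq:rep} tends to zero in mean square. This proves part 3.
\end{proof}

\begin{corollary}\label{cor:fast}
In the fast method, (B) always holds. In particular, if $P_1'>0$, then $E(v_t')=O(1/t)$ and $V(v_t')$ converges, with none of the four assumptions of \citet{yh}.
\end{corollary}

\begin{proof}
Row $j$ of $W$ involves only the noise of series $j$. Hence $f'$ is the diagonal part of $f$, and $\tr(f'^{-1}f)=d$.
\end{proof}

\section{Rates of convergence and divergence}\label{sec:rate}
We say that the true noise is of \emph{ARMA type} if $h=UU^*$ for a rational matrix function $U$ with no pole on the unit circle. This covers white noise and stationary vector ARMA noise. In this case $\tr(f'^{-1}f)=\|F'^{-1/2}DU\|^2$. Let $m\ge0$ be the largest order of a pole of $DU$ on the circle, so that the largest order for the trace is $2m$. Condition (B) is equivalent to $m=0$.

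Poles on the circle can occur only at the points $\bar\lambda$ with $\lambda\in\Lambda$. Put
\[
g_\lambda:=\lim_{\theta\to0}\theta^{2m}g(\bar\lambda e^{i\theta}).
\]
If $m=0$, the autocovariances $\gamma(k):=E(v_{t+k}^\infty v_t^{\infty\top})=\int z^{-k}g\,d\mu$ decay geometrically. We then also put $\gamma_\lambda:=\sum_{k\ge1}\lambda^k\gamma(-k)$.

\begin{theorem}\label{th:rate}
Assume (A), and let the true noise be of ARMA type.
\begin{enumerate}
\item If $m=0$, then $V(v_t')=V_{v'}+t^{-1}\Gamma_0+o(t^{-1})$, where
\[
\Gamma_0:=\sum_{\lambda\in\Lambda}\Bigl\{\int_0^1\cK_\lambda(w)g_\lambda\cK_\lambda(w)^*dw-\cK_\lambda(0)\gamma_\lambda-\gamma_\lambda^*\cK_\lambda(0)^*\Bigr\}.
\]
\item If $m\ge1$, then $V(v_t')=t^{2m-1}\Gamma_m+o(t^{2m-1})$, where
\[
\Gamma_m:=\frac1{2\pi}\sum_{\lambda\in\Lambda}\int_{-\infty}^\infty\cR_\lambda(x)g_\lambda\cR_\lambda(x)^*\,\frac{dx}{x^{2m}} .
\]
The integrals converge, and $\Gamma_m\ne0$.
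\end{enumerate}
\end{theorem}

The proof, like those in the Appendix, uses an elementary estimate. For a fixed $\beta\in\C$ with $|\beta|=1$ and a fixed $\varphi\in C^1[0,1]$,
\begin{equation}\label{eq:riemann}
\frac1t\sum_{k=1}^{t-1}\beta^k\varphi(k/t)=1_{\{\beta=1\}}\int_0^1\varphi(w)\,dw+O(1/t).
\end{equation}
This is a Riemann sum if $\beta=1$, and it follows from summation by parts otherwise.

\begin{proof}
Let $m=0$, and let $\bar v_t$ be the sum of the first two terms of \eqref{eq:coupling}. Projecting $\zeta$ onto the closed linear span of the noise shows that $\Cov(\zeta,v_t^\infty)$ is a Fourier coefficient of an integrable function, so it tends to zero. Since $\bar v_t-v_t^\infty\to0$ in mean square, also $\Cov(\zeta,\bar v_t)\to0$. As $N_t=O(1/t)$, we obtain $V(v_t')=V(\bar v_t)+o(1/t)$. Now
\[
V(\bar v_t)=\gamma(0)+\sum_{k=1}^{t-1}\bigl\{R_{t,k}\gamma(-k)+\gamma(-k)^*R_{t,k}^*\bigr\}+\sum_{k,l=1}^{t-1}R_{t,k}\gamma(l-k)R_{t,l}^* .
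\]
By \eqref{eq:Rtk}, $tR_{t,k}$ is uniformly bounded and tends to $-\sum_\lambda\lambda^k\cK_\lambda(0)$ for each fixed $k\geq1$. Thus
\[
t\sum_{k=1}^{t-1}R_{t,k}\gamma(-k)\to-\sum_\lambda\cK_\lambda(0)\gamma_\lambda .
\]
In the double sum, collect the terms with $l-k=j$. Their sum, multiplied by $t$, has norm at most $M\|\gamma(j)\|$. The errors in \eqref{eq:Rtk} add up over $k$ to $O(1/t)$. Hence, by \eqref{eq:riemann}, this quantity converges for each fixed $j$ to
\[
\sum_\lambda\bar\lambda^j\int_0^1\cK_\lambda(w)\gamma(j)\cK_\lambda(w)^*dw .
\]
We sum over $j$ by dominated convergence and use $\sum_j\bar\lambda^j\gamma(j)=g_\lambda$. This proves part 1.

Now let $m\ge1$ and $C:=DU$. Choose $0<\delta<1$ so that the arcs $\{\bar\lambda e^{i\theta}:-\delta\le\theta\le\delta\}$ are disjoint. We also require, for $z=\bar\lambda e^{i\theta}$ with complex $|\theta|\le\delta$, that $U(z)$ and $\theta^mC(z)$ be analytic in $\theta$ and that $I-zA$ be invertible when $\theta\neq0$. Let $C_\lambda$ be the value of $\theta^mC(z)$ at $\theta=0$, so that $g_\lambda=C_\lambda C_\lambda^*$. By \eqref{eq:hautus}, \eqref{eq:Dt} and Lemma \ref{lem:R},
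\begin{equation}\label{eq:dom}
\|D_tU-R_tC\|\le\frac Mt(\|C\|+\|U\|),\qquad\|D_tU\|\le M(\|C\|+\|U\|)
\end{equation}
for $t\geq2$, at every $z$ with $|z|\le e^{1/t}$ where $U$ and $(I-zA)^{-1}$ are defined.

We have $V(D_t\{u\}_t)=\int(D_tU)(D_tU)^*d\mu$. By \eqref{eq:dom}, the complement of the arcs contributes $O(1)$. The arc at $\bar\lambda$ contributes
\[
\frac{t^{2m-1}}{2\pi}\int_{-\delta t}^{\delta t}\phi_t(x)\phi_t(x)^*dx,\qquad\text{where }\phi_t(x):=t^{-m}(D_tU)(\bar\lambda e^{ix/t}).
\]
For real $x\ne0$, \eqref{eq:dom} and Lemma \ref{lem:R} give $\phi_t(x)\to x^{-m}\cR_\lambda(x)C_\lambda$.

It remains to dominate $\phi_t$. For large $t$, \eqref{eq:dom} gives $\|\phi_t(x)\|\le M|x|^{-m}$, both for real $x$ with $1\le|x|\le\delta t$ and for complex $x$ with $|x|=1$. Because $D_t$ is a polynomial, $\phi_t$ is analytic on the disc $|x|\le1$. The maximum modulus principle therefore gives $\|\phi_t\|\le M$ on this disc. So $\|\phi_t(x)\|^2\le M\min(1,x^{-2m})$ on $[-\delta t,\delta t]$. By dominated convergence, the integrals defining $\Gamma_m$ are finite and $t^{1-2m}V(D_t\{u\}_t)\to\Gamma_m$. The term $N_tx_1$ in \eqref{eq:rep} does not affect this limit.

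Finally, some $C_\lambda$ is nonzero by the definition of $m$, and $\cR_\lambda(x)\to I$ as $|x|\to\infty$. All integrands are positive semidefinite, so $\Gamma_m\ne0$.
\end{proof}

\section{Consistency}
\citet{yh} proved, under their four assumptions, that $\hat V_{v'}$ in \eqref{eq:vhat} is consistent. The representation \eqref{eq:coupling} shows that here too the dividing line is (B), and it also gives the limit distribution.

\begin{theorem}\label{th:cons}
Assume (A).
\begin{enumerate}
\item If (B) holds and $u_t$ is strictly stationary and ergodic, then $E\|\hat V_{v'}-V_{v'}\|\to0$.
\item If (B) fails and $\alpha_1$ and the noise are jointly Gaussian, then $\tr\hat V_{v'}\to\infty$ in probability.
\item If (B) holds, $\alpha_1$ and the noise are jointly Gaussian, and the noise is of ARMA type, then $\sqrt n(\hat V_{v'}-V_{v'})$ converges in distribution to a centered Gaussian matrix. The covariance of its entries $(i,j)$ and $(a,b)$ is
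\[
\sum_{k\in\mathbb Z}\{\gamma_{ia}(k)\gamma_{jb}(k)+\gamma_{ib}(k)\gamma_{ja}(k)\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Under (B), let $\hat V^\infty$ be \eqref{eq:vhat} with $v_t^\infty$ in place of $v_t'$, and put $\rho_t:=v_t'-v_t^\infty$.

For part 1, Theorem \ref{th:main} and the Cauchy--Schwarz inequality give $E\|\hat V_{v'}-\hat V^\infty\|\to0$. The process $v_t^\infty$ is a mean-square limit of time-invariant finite filters of $u_t$, so it is strictly stationary and ergodic. The $L^1$ ergodic theorem gives $E\|\hat V^\infty-V_{v'}\|\to0$.

For part 2, $\tr\hat V_{v'}$ is the squared norm of a Gaussian vector. The trace of its covariance matrix $\Theta_n$ is the average of $\tr V(v_t')$ over $n_0\le t\le n$, which tends to infinity. Hence
\[
E\exp(-\tr\hat V_{v'})\le\det(I+2\Theta_n)^{-1/2}\le(1+2\tr\Theta_n)^{-1/2}\to0 .
\]

For part 3, $g$ is bounded and $\gamma$ is summable. Thus \eqref{eq:coupling} and Lemma \ref{lem:R} give
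\[
E\|\rho_t\|^2\le M/t,\qquad\|E(v_t^\infty\rho_t^\top)\|\le M/t .
\]
Fix $i,j$, and let $\xi$ and $\rho$ be the vectors with entries $v_{i,t}^\infty$ and $\rho_{j,t}$, $n_0\le t\le n$. Then $E(\xi^\top\rho)=O(\log n)$. As $g$ is bounded, $V(\xi)\le MI$, and therefore $\|\Cov(\xi,\rho)\|^2\le ME\|\rho\|^2$. The Gaussian fourth-moment formula gives
\[
V(\xi^\top\rho)=\tr\{V(\xi)E(\rho\rho^\top)\}+\tr\{\Cov(\xi,\rho)^2\}\le2ME\|\rho\|^2=O(\log n).
\]
Together with $\sum_{t\le n}E\|\rho_t\|^2=O(\log n)$, this shows $E\|\hat V_{v'}-\hat V^\infty\|=O(n^{-1}\log n)$.

Any linear combination of the entries of $(n-n_0+1)(\hat V^\infty-V_{v'})$ is a centered Gaussian quadratic form. It is distributed as $\sum_l\kappa_l(\chi_l^2-1)$, with at most $dn$ independent standard normal variables $\chi_l$, and $|\kappa_l|\le M$ because $g$ is bounded. By the fourth-moment formula, its variance divided by $n$ converges to the value given by the stated covariances. Since $n^{-3/2}\sum_l|\kappa_l|^3\to0$, Lyapunov's theorem completes the proof.
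\end{proof}

\section{Examples}
In this section $d=1$, the true noise is white, and $\Sigma_{\eta\varepsilon}'=0$. Thus $g=F'f/f'$. Each example can serve as one series of a SUTSE model.

\subsection{Local level with an autoregressive component}
\citet{yh} model bus congestion as the sum of a random walk, an autoregression and observation noise, with $P_1'>0$. Let the three noise variances be $q_1,q_2,\sigma^2$, and let the autoregressive polynomial $\phi$ have no zero in the closed unit disc. Then
\[
f=q_1|1-z|^{-2}+q_2|\phi(z)|^{-2}+\sigma^2 ,
\]
and $f'$ has the same form with working variances $q_1',q_2',\sigma'^2$, not all zero. If $q_1'>0$ or $q_1=0$, then $f/f'$ is bounded and $V(v_t')$ converges.

If $q_1'=0<q_1$, then $m=1$, and $f'$ is continuous and positive. Lemma \ref{lem:steady} gives $F'|\det(I-zA)|^2=f'|\det(I-zT)|^2$, so $\Lambda=\{1\}$ and this eigenvalue is simple. Hence $\cK_1=1$ and $\cR_1(x)=-ix\int_0^1(1-w)e^{ixw}dw$. By Plancherel's theorem,
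\[
V(v_t')\sim\frac{q_1F'}{3f'(1)}\,t .
\]
So the level variance is the only one of the three whose omission destroys convergence.

\subsection{Local linear trend}
Let $Z=(1,0)$, $T=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, $\Sigma_\varepsilon=\sigma^2$ and $\Sigma_\eta=\Diag(q_1,q_2)$. Suppose the filter assumes a fixed line, that is, $\Sigma_\eta'=0$, $\Sigma_\varepsilon'>0$ and $P_1'>0$. Then $P'=0$, $A=T$, $g=\sigma^2+q_1|1-z|^{-2}+q_2|1-z|^{-4}$ and $\cK_1(w)=4-6w$. Integration by parts gives
\[
\cR_1(x)=-ix\int_0^1(1-4w+3w^2)e^{ixw}dw=-x^2\int_0^1w(1-w)^2e^{ixw}dw .
\]
Theorem \ref{th:rate} therefore yields
\[
V(v_t')=\begin{cases}
q_2t^3/105+o(t^3)&(q_2>0),\\
2q_1t/15+o(t)&(q_2=0<q_1),\\
\sigma^2+4\sigma^2/t+o(1/t)&(q_1=q_2=0).
\end{cases}
\]
The last line shows that the rate $1/t$ cannot be improved, even for the fast method.

\subsection{Singular observation noise}
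Let $Z=(1,-1)$, $T=\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$, $\Sigma_\eta=\Sigma_\eta'=\Diag(1,0)$ and $P_1'=I$. Suppose $\Sigma_\varepsilon=\sigma^2>0$ but $\Sigma_\varepsilon'=0$. Then $P'=\Diag(1,0)$, $F'=1$, $A=\Diag(0,1)$ and $g=1+\sigma^2|1-z|^{-2}$. Hence $V(v_t')\sim\sigma^2t/3$, although the system is stable, observable and controllable.

\subsection{Failure of condition (A)}
Let $Z=(1,1)$, $T=\Diag(2,-2)$, $\Sigma_\eta=0$, $\Sigma_\varepsilon=1$ and $\alpha_1=(\vartheta/2,\vartheta/2)^\top$ with $\vartheta\sim N(0,1)$. Let the working model be the true one, so that (B) holds. Then $y_t=c_t\vartheta+\varepsilon_t$, where $c_t=2^{t-1}$ for odd $t$ and $c_t=0$ for even $t$. Thus
\[
V(v_t')=1+\frac{c_t^2}{1+\sum_{s<t}c_s^2}.
\]
This equals $1$ for even $t$ and tends to $16$ along odd $t$. So (A) cannot be dropped from part 2 of Theorem \ref{th:main}.

\section{Concluding remarks}
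We found necessary and sufficient conditions for the forecast error of a misspecified Kalman filter to have a vanishing mean and a convergent covariance matrix, whatever the initial mean. For noise of ARMA type, we obtained the $1/t$ term in the convergent case and the exact growth in the divergent case. The fast same-step forecast always satisfies the integral condition, and a positive definite initial covariance ensures the other one.

Three questions remain. When (A) fails, the mean does not vanish for some $a_1$, but we have not classified the behavior of $V(v_t')$ alone. The working parameters are fixed, as in the theory of Yoshida and Hirose, so the effect of estimating them from the same data is not covered. Finally, they asked what happens when $Z$ and $T$ vary with time. Appendix \ref{app:per} answers this for periodic matrices, and the general case is left open.

\section*{Appendix}
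\appendix

\section{Proof of lemmas}\label{app:lem}
We write $[C]_l$ for the coefficient of $z^l$ in the Taylor series of $C$ at zero.

\begin{proof}[Proof of Lemma \ref{lem:nondeg}]
We argue under the working model, where $u_t=\Sigma'^{1/2}w_t$ with independent standard normal vectors $w_t$. Put $W':=W\Sigma'^{1/2}$. For a row polynomial $q(z)=\sum_kq_kz^k$ of degree less than $t$,
\begin{equation}\label{eq:qy}
\sum_kq_ky_{t-k}=[qZ(I-zT)^{-1}]_{t-1}\alpha_1+\sum_{l=0}^{t-1}[qW']_l\,w_{t-l}.
\end{equation}
Suppose $W'$ has rank less than $d$ over the field of real rational functions. Then $qW'=0$ for some polynomial $q\ne0$. After multiplying $q$ by $\det(I-zT)$, the right side of \eqref{eq:qy} vanishes for large $t$. This is impossible, since the working covariance matrix of $(y_1,\dots,y_t)$ has determinant $\prod_{s\le t}\det F_s'>0$.

So $W'$ has a $d\times d$ submatrix $W''$ with $\det W''=cz^\nu+O(z^{\nu+1})$ and $c\ne0$. The first claim follows from $f'\ge W''W''^*$.

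For $x\in\R^d$, the variable $x^\top v_t'$ has the form \eqref{eq:qy} with $q_0=x^\top$, up to an additive constant. Its working variance is $x^\top F_t'x$. Compare the coefficients of $z^\nu$ in $q\det W''=(qW'')\operatorname{adj}W''$. On the left we get $cx^\top$, so for $t>\nu$,
\[
\|x\|^2\le M\sum_{l\le\nu}\|[qW']_l\|^2\le Mx^\top F_t'x .
\]
This proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:steady}]
We first verify the identities for any solution $P'$ with $F'>0$. From $I-zA-zGZ=I-zT$ we get $\Psi Z(I-zT)^{-1}=Z(I-zA)^{-1}$. Hence $\Psi W=D$ and $\Psi^{-1}=I+zZ(I-zT)^{-1}G$. The formula for $\det\Psi$ follows from $\det(I+XY)=\det(I+YX)$. Since
\[
W\begin{pmatrix}Z\\T\end{pmatrix}=Z(I-zT)^{-1}=z^{-1}W\begin{pmatrix}0\\I\end{pmatrix},
\]
the value of $W\Sigma'W^*$ on the circle does not change if $\Sigma'$ is replaced by
\[
\Sigma'+\begin{pmatrix}Z\\T\end{pmatrix}P'\begin{pmatrix}Z\\T\end{pmatrix}^{\!\top}-\begin{pmatrix}0&0\\0&P'\end{pmatrix}
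=\begin{pmatrix}I\\G\end{pmatrix}F'\begin{pmatrix}I\\G\end{pmatrix}^{\!\top}.
\]
Thus $f'=\Psi^{-1}F'(\Psi^{-1})^*$.

For existence we use the following classical theorem \citep{ksh}. If $(Z,T)$ is observable and the joint noise covariance is positive definite, then the Riccati recursion converges from every positive semidefinite start to a fixed point, for which $T-GZ$ has all eigenvalues in the open unit disc. Apply it to $\Sigma'+\delta I$ with $\delta>0$ and start $0$, and denote the resulting objects by $P^\delta,F^\delta,G^\delta,A^\delta,f^\delta$. Completing the square gives, for every $p\times d$ matrix $K$,
\begin{equation}\label{eq:square}
P_{t+1}'+(K-G_t)F_t'(K-G_t)^\top=(T-KZ)P_t'(T-KZ)^\top+[-K,I]\,\Sigma'\,[-K,I]^\top .
\end{equation}
So the Riccati map is the minimum over $K$ of the right side, and it is monotone in $P_t'$ and in $\Sigma'$. Consequently $P^\delta$ decreases to some $P'\ge0$ as $\delta\downarrow0$. By Lemma \ref{lem:nondeg}, there is $z_0$ on the circle at which $I-z_0T$ and $f'(z_0)$ are invertible. The identities above give
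\[
0<\det f'(z_0)\le\det f^\delta(z_0)=\frac{|\det(I-z_0A^\delta)|^2}{|\det(I-z_0T)|^2}\det F^\delta\le\frac{4^p\det F^\delta}{|\det(I-z_0T)|^2}.
\]
Hence $F'=\lim F^\delta>0$. It follows that $G^\delta\to G$ and $A^\delta\to A$, and $P'$ has the required properties.

Since $(Z,A)$ is observable, the map $\xi\mapsto((I-zA)\xi,\,zZ\xi)$ is injective for every $z\in\C$. By compactness, $\|\xi\|^2\le M(\|(I-zA)\xi\|^2+\|zZ\xi\|^2)$ for $|z|\le2$. Applying this to the columns of $(I-zA)^{-1}B\Xi$ gives \eqref{eq:hautus}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
Let $\Delta_t:=P_t'-P'$. The definitions, and \eqref{eq:square} with $K=G$, give
\begin{gather*}
F_t'=F'+Z\Delta_tZ^\top,\qquad (G_t-G)F_t'=A\Delta_tZ^\top,\\
\Delta_{t+1}=A(\Delta_t-\Delta_tZ^\top F_t'^{-1}Z\Delta_t)A^\top .
\end{gather*}
For the moment, define symmetric matrices $H_t$ and vectors $b_t$ by $H_1=\Delta$, $b_1=0$ and
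\[
H_{t+1}=H_t-H_tX_t^\top F_t'^{-1}X_tH_t,\qquad b_{t+1}=b_t+H_tX_t^\top F_t'^{-1}v_t' .
\]
By induction, $\Delta_t=A^{t-1}H_t(A^{t-1})^\top$. Thus $F_t'=F'+X_tH_tX_t^\top$ and $G_t-G=A^tH_tX_t^\top F_t'^{-1}$.

The errors of the constant-gain filter are given by $\bar x_1=x_1$, $\bar x_{t+1}=A\bar x_t+Bu_t$ and $e_t=Z\bar x_t+\varepsilon_t$. Since $x_{t+1}=Ax_t+Bu_t-(G_t-G)v_t'$, induction gives $x_t=\bar x_t-A^{t-1}b_t$. Therefore $v_t'=e_t-X_tb_t$. We claim that
\begin{equation}\label{eq:normal}
J_tH_t=\Delta,\qquad J_tb_t=\Delta\sum_{s<t}X_s^\top F'^{-1}e_s .
\end{equation}
This is clear for $t=1$. If it holds for $t$, then $J_{t+1}=J_t+\Delta X_t^\top F'^{-1}X_t$ gives
\[
J_{t+1}H_tX_t^\top=\Delta X_t^\top F'^{-1}(F'+X_tH_tX_t^\top)=\Delta X_t^\top F'^{-1}F_t' .
\]
It follows that $J_{t+1}H_{t+1}=\Delta$ and $J_{t+1}b_{t+1}=J_tb_t+\Delta X_t^\top F'^{-1}(X_tb_t+v_t')$. This is \eqref{eq:normal} for $t+1$.

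By \eqref{eq:normal}, $J_t(I-H_tO_t)=I$. Hence $J_t$ is invertible, $H_t=J_t^{-1}\Delta$, and
\[
v_t'=\sum_{k=0}^{t-1}R_{t,k}e_{t-k},\qquad\sum_{k=0}^{t-1}R_{t,k}X_{t-k}=X_t(I-H_tO_t)=N_t .
\]
Substituting $e_s=X_sx_1+\sum_{l<s}[D]_lu_{s-l}$ yields $v_t'=N_tx_1+\sum_{l<t}[R_tD]_lu_{t-l}$. For $l\ge t$,
\[
[R_tD]_l=\sum_{k=0}^{t-1}R_{t,k}ZA^{l-k-1}B=N_tA^{l-t}B .
\]
So $D_t=\sum_{l<t}[R_tD]_lz^l$, and \eqref{eq:rep} follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Q}]
The matrix $Q_t=O_t-O_tH_tO_t$ is symmetric, so
\[
J_{t+1}^\top(Q_{t+1}-Q_t)J_t=O_{t+1}J_t-J_{t+1}^\top O_t=X_t^\top F'^{-1}X_t .
\]
Also, $N_tJ_t=X_t$ and $N_tJ_{t+1}=X_t+X_tH_tX_t^\top F'^{-1}X_t=F_t'F'^{-1}X_t$. Hence $J_{t+1}^\top N_t^\top F_t'^{-1}N_tJ_t$ has the same value. Since $Q_1=0$, the first claim follows.

For the second claim we may take $a_1'=0$. Write $\alpha_1=P_1'^{1/2}w_0$ and $u_s=\Sigma'^{1/2}w_s$. Then the stacked vector $(y_1,\dots,y_{t-1})$ is $\mathcal L_t\omega$ for a matrix $\mathcal L_t$, where $\omega=(w_0,\dots,w_{t-1})$. The filter is an invertible linear map from this vector to $(v_1',\dots,v_{t-1}')$. It transforms the working covariance $\mathcal L_t\mathcal L_t^\top$ into $\Diag(F_1',\dots,F_{t-1}')$. By \eqref{eq:rep}, it sends $o_t(x):=(ZT^{s-1}x)_{s<t}$ to $(N_sx)_{s<t}$. Therefore
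\[
x^\top Q_tx=o_t(x)^\top(\mathcal L_t\mathcal L_t^\top)^{-1}o_t(x)=\min\{\|\omega\|^2:\mathcal L_t\omega=o_t(x)\}.
\]
By linearity, $x\in\ran P_1'+\mathcal N'$ means that one square-summable sequence $(w_0,w_1,\dots)$ satisfies these constraints for all $t$. In that case $x^\top Q_tx$ is bounded. Conversely, suppose it is bounded. The minimizers, extended by zeros, then have a weakly convergent subsequence in $\ell^2$. Each constraint involves finitely many coordinates, so the limit satisfies all of them. Hence $x\in\ran P_1'+\mathcal N'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:O}]
We normalize the regressors as is usual for polynomial and trigonometric trends \citep{gr}. For each $\lambda\in\Lambda$, choose a basis of the generalized eigenspace of $A$ made of Jordan chains $\xi_0,\dots,\xi_{k-1}$, scaled so that $A\xi_j=\lambda(\xi_j+\xi_{j-1})$ with $\xi_{-1}=0$. Uniformly in $1\le s\le t$,
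\[
j!\,t^{-j}X_s\xi_j=j!\,t^{-j}\lambda^{s-1}\sum_{l=0}^j\binom{s-1}{l}Z\xi_{j-l}=\lambda^{s-1}(s/t)^jZ\xi_0+O(1/t).
\]
Let $Y_\lambda(w)$ have the columns $w^jZ\xi_0$, one for each basis vector $\xi_j$. By observability, $Z$ is injective on $\ker(A-\lambda I)$. So these columns are linearly independent functions of $w$, and
\[
\cG_\lambda:=\int_0^1Y_\lambda(w)^*F'^{-1}Y_\lambda(w)\,dw>0 .
\]

Let the columns of $S_0$ be a basis of the spectral subspace of $A$ for the eigenvalues inside the circle. Let $S_t$ consist of all the columns $j!\,t^{-j-1/2}\xi_j$, followed by $S_0$. It is invertible, and
\begin{equation}\label{eq:XS}
S_t=[\,O(t^{-1/2}),\ S_0\,],\qquad X_sS_t=\Bigl[\,t^{-1/2}\bigl(\lambda^{s-1}Y_\lambda(s/t)\bigr)_{\lambda\in\Lambda}+O(t^{-3/2}),\ \ O(r^s)\Bigr].
\end{equation}
Either block may be empty. Put $\cG:=\Diag(\cG_\lambda)_{\lambda\in\Lambda}$ and $\cG_0:=\lim_tS_0^*O_tS_0$. The latter is positive definite by observability. By \eqref{eq:riemann} and \eqref{eq:XS}, and then by block inversion, $\tilde O_t:=S_t^*O_tS_t$ satisfies
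\[
\tilde O_t=\begin{pmatrix}\cG+O(t^{-1})&O(t^{-1/2})\\O(t^{-1/2})&\cG_0+O(t^{-1})\end{pmatrix},\qquad
\tilde O_t^{-1}=\begin{pmatrix}\cG^{-1}+O(t^{-1})&O(t^{-1/2})\\O(t^{-1/2})&\cG_0^{-1}+O(t^{-1})\end{pmatrix}.
\]
Insert this and \eqref{eq:XS} into $O_t^{-1}=S_t\tilde O_t^{-1}S_t^*$. We obtain the first two bounds, with $\Omega=S_0\cG_0^{-1}S_0^*$, and
\[
X_tO_t^{-1}X_s^\top F'^{-1}=\frac1t\sum_\lambda\lambda^{t-s}Y_\lambda(1)\cG_\lambda^{-1}Y_\lambda(s/t)^*F'^{-1}+O(t^{-2}+t^{-1}r^s).
\]

Now $Y_\lambda(w)\cG_\lambda^{-1}Y_\lambda(w')^*F'^{-1}$ is the kernel of the orthogonal projection of $L^2([0,1];\C^d)$ onto the span of the columns of $Y_\lambda$. The space $\mathcal E_{\lambda,j}$ is spanned by the vectors $Z\xi_0$ of the chains of length greater than $j$. So that span is $\bigoplus_jw^j\mathcal E_{\lambda,j}$. As $\mathcal E_{\lambda,j}$ decreases in $j$, it equals the orthogonal sum $\bigoplus_j\mathsf p_j(2w-1)\mathcal E_{\lambda,j}$. The kernel is therefore
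\[
\sum_j(2j+1)\,\mathsf p_j(2w-1)\,\mathsf p_j(2w'-1)\,\Pi_{\lambda,j}.
\]
At $w=1$ and $w'=s/t$, this is $\cK_\lambda(1-s/t)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:R}]
It is enough to consider $t>p$. Then $N_t=X_tO_t^{-1}Q_t$ and $H_t=O_t^{-1}-O_t^{-1}Q_tO_t^{-1}$. Under (A), $Q_t$ is bounded by Lemma \ref{lem:Q}. Lemma \ref{lem:O} gives $\|N_t\|\le M/t$ and
\[
\|X_tH_tX_s^\top-X_tO_t^{-1}X_s^\top\|=\|N_tO_t^{-1}X_s^\top\|\le M(t^{-2}+t^{-1}r^s).
\]
With $s=t-k$, the last bound of Lemma \ref{lem:O} now yields \eqref{eq:Rtk}. Statement 1 is immediate from it. The errors in \eqref{eq:Rtk} add up to $O(1/t)$, so uniformly on the circle
\[
R_t(z)=I-\sum_{\lambda\in\Lambda}\frac1t\sum_{k=1}^{t-1}(\lambda z)^k\cK_\lambda(k/t)+O(1/t).
\]
Statements 2 and 3 follow from \eqref{eq:riemann}, applied to the functions $\cK_\lambda(w)$ and $e^{ixw}\cK_\lambda(w)$ respectively.
\end{proof}

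\section{Rank form of conditions (A) and (B)}\label{app:rank}
Suppose that $(Z,T)$ is observable, $\Sigma_\varepsilon'>0$, $\Sigma_{\eta\varepsilon}'=0$, and the true noise is white. Let $\mathcal C':=\sum_{k<p}T^k\ran\Sigma_\eta'$. Let $\mathcal T_-$ and $\mathcal T_+$ be the real spectral subspaces of $T$ for the eigenvalues inside and outside the unit circle. We show that
\[
\text{(A)}\iff\ran P_1'+\mathcal C'+\mathcal T_-=\R^p,\qquad
\text{(B)}\iff\ran\Sigma_\eta\subseteq\mathcal C'+\mathcal T_-+\mathcal T_+ .
\]
The first of these rank conditions is condition C2 of \citet{rqm}. Under the first three assumptions of \citet{yh} we are in this setting with $\mathcal C'=\R^p$. Both conditions then hold, so Theorem \ref{th:main} contains their theorem.

\begin{proof}
For (A), we prove $\mathcal N'=\mathcal C'+\mathcal T_-$. A state in $\mathcal C'$ can be steered to zero in $p$ steps by inputs $\eta_t\in\ran\Sigma_\eta'$, and a state in $\mathcal T_-$ decays geometrically without input. In both cases $\varepsilon_t=-Z\alpha_t$ is square-summable and cancels the output. Conversely, let $x\in\mathcal N'$. Along the corresponding trajectory $Z\alpha_t\to0$ and $\eta_t\to0$, so $\alpha_t\to0$ by observability. Modulo $\mathcal C'+\mathcal T_-$ we have $\alpha_t=T^{t-1}x$, and all eigenvalues of $T$ on the quotient have modulus at least one. Hence $x\in\mathcal C'+\mathcal T_-$.

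For (B), let $\mathcal S$ be the spectral subspace of $A$ for the eigenvalues inside the circle. For constant $h$, \eqref{eq:hautus} and \eqref{eq:trace} show that (B) holds exactly when $(I-zA)^{-1}Bh^{1/2}$ has no pole on the circle. This means $\ran(Bh^{1/2})\subseteq\mathcal S$. Condition (B) is trivially true for $h=\Sigma'$, so $\ran G+\ran\Sigma_\eta'\subseteq\mathcal S$. For the true $h$, (B) is therefore equivalent to $\ran\Sigma_\eta\subseteq\mathcal S$.

It remains to prove that $\mathcal S$ equals $\mathcal M:=\mathcal C'+\mathcal T_-+\mathcal T_+$. Since $\ran G\subseteq\mathcal S$, the space $\mathcal S$ is $T$-invariant, and $T$ agrees with $A$ modulo $\mathcal S$. All eigenvalues on this quotient have modulus one, so $\mathcal M\subseteq\mathcal S$.

Conversely, use bars for the matrices induced on $\R^p/\mathcal M$. All eigenvalues of $\bar T$ have modulus one, and $\bar T\bar P'\bar T^\top=\bar P'+\bar GF'\bar G^\top$. Iteration gives
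\[
\bar P'\ge\sum_{k\ge1}(\bar T^{-k}\bar G)F'(\bar T^{-k}\bar G)^\top .
\]
Hence $\bar T^{-k}\bar G\to0$, which forces $\bar G=0$. So $\mathcal M$ is $A$-invariant and $A$ agrees with $T$ modulo $\mathcal M$. It follows that $\mathcal S\subseteq\mathcal M$.
\end{proof}

\section{Periodic system matrices}\label{app:per}
Replace $Z$ and $T$ in \eqref{eq:model} and \eqref{eq:kf} by matrices $Z_t$ and $T_t$ of period $\ell$. We use the standard lifting of a periodic system \citep{bc}. Stack $y_{(n-1)\ell+1},\dots,y_{n\ell}$ into a vector $\mathbf y_n$. It follows a time-invariant model of the form \eqref{eq:model}, with state $\alpha_{(n-1)\ell+1}$ and transition matrix $T_\ell\cdots T_1$. The noise of this model is a fixed linear function of $u_{(n-1)\ell+1},\dots,u_{n\ell}$, so it is stationary with a spectral density. The working model is stacked in the same way, which in general produces a nonzero cross-covariance. Bold letters refer to the stacked models.

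\begin{corollary}
Suppose that the stacked model satisfies (A), as it does if $P_1'>0$. Then $E(v_t')=O(1/t)$. The $\ell$ sequences $V(v_{n\ell+j}')$, $1\le j\le\ell$, all converge as $n\to\infty$ if and only if the stacked model satisfies (B). Otherwise the sum of their traces tends to infinity. For the fast method, the stacked model always satisfies (B).
\end{corollary}

\begin{proof}
Let $\tilde{\mathbf v}_n$ be the stack of $v_{(n-1)\ell+1}',\dots,v_{n\ell}'$. Under the working model, these vectors arise from successive orthogonalization of the $\ell$ blocks of $\mathbf v_n'$. Hence
\[
\mathbf v_n'=\mathbf L_n\tilde{\mathbf v}_n,\qquad\mathbf F_n'=\mathbf L_n\Diag(F_{(n-1)\ell+1}',\dots,F_{n\ell}')\mathbf L_n^\top,
\]
where $\mathbf L_n$ is block lower triangular with identity diagonal blocks. In particular, $\mathbf F_n'$ is invertible. Both sides of the first equation are affine functions of the data, and the working law of the data is nondegenerate. So the equation holds for all data.

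Theorem \ref{th:main}, applied with the working model as the true one, shows that $\mathbf F_n'\to\mathbf F'>0$. The block triangular factorization is continuous on positive definite matrices, so $\mathbf L_n$ converges to an invertible matrix. The first three claims now follow from Theorem \ref{th:main} for $\mathbf v_n'$.

In the fast method, order the coordinates of $\mathbf y_n$ by series. Then $\mathbf f'$ consists of the $d$ diagonal $\ell\times\ell$ blocks of $\mathbf f$, and $\tr(\mathbf f'^{-1}\mathbf f)=d\ell$.
\end{proof}

\end{document}
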